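# Estimating the Best Linear Combination of Spatial Weight Matrices When Every Combination Is Wrong

Claude

*Autonomous unpublished manuscript*

**Abstract**

A spatial weight matrix is often estimated by a linear combination of a few specified matrices. We ask how well the combination nearest to the true matrix, in Frobenius norm, can be estimated when the true matrix is only known to have zero diagonal and spectral norm at most $\rho<1$. The model is a dynamic spatial lag model with $N$ units, $T$ periods, serially independent errors, and one exogenous covariate with independent standardized entries. The specified matrices have bounded row and column sums and a Gram matrix of order $N$. Although the nearest combination has finitely many coefficients, it can be estimated uniformly consistently if and only if $T\ge N^{1-o(1)}$. If $T=N^\tau$ with $1-2/k<\tau<1-2/(k+1)$ for an integer $k\ge2$, the limiting minimax error of the contemporaneous coefficients is of order $\rho^{k+1}$. If the regression slope is also known and the specified matrices are spatially local, this error is asymptotically exactly $\rho^k$ times the minimax error without any data. It is attained by $k$ steps of an iteration that uses new periods at each step.

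**Key words:** Spatial weight matrix; Misspecification; Minimax risk; Moment matching; Phase transition.

**JEL classification:** C13; C31; C33.

## 1 Introduction

The conclusions drawn from a spatial lag model depend on its weight matrix, and there are usually several plausible choices. Lam and Qian (n.d.) let the data combine them. At each time lag they write the weight matrix as a linear combination of $M$ specified matrices, and they fit the coefficients to the $N^2$ covariances between residuals and an instrument. They describe the result as an estimate of the "best" combination. Their theory assumes that the true matrix is such a combination.

Other work relaxes this assumption by giving the discrepancy some structure. Lam and Souza (2020) add a sparse adjustment matrix. Li et al. (2026) allow dense measurement error in an observed network, provided that the true network is sparse plus low rank. A second approach changes the target. Zhang and Yu (2018) average over possibly incorrect matrices to estimate the mean of the outcome, and Boot and Juodis (2026) test for the presence of interaction in short panels without restricting the network.

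None of these results says whether the best combination itself can be estimated when the discrepancy has no structure. One might expect that it can. The target has only $M$ coefficients per lag, it is linear in the weight matrix, and there are $NT$ observations.

We show that this expectation is wrong, and we calculate by how much. Take one specified matrix describing groups of a fixed size, as in Case (1991). Its best coefficient is the total weight that an average unit puts on its own group. Suppose that the true matrix has spectral norm at most $\rho$, the slope is known and $T=N^\tau$. Under the sampling assumptions of Section 3.1, the minimax absolute error has the following limit.

| $\tau$ | $(0,\frac13)$ | $(\frac13,\frac12)$ | $(\frac12,\frac35)$ | $(1-\frac2k,\,1-\frac2{k+1})$ |
|---|---|---|---|---|
| Limiting error | $\rho^3$ | $\rho^4$ | $\rho^5$ | $\rho^{k+1}$ |

The cause is simultaneity. The data measure the reduced form $(I-W_0)^{-1}$, and recovering a linear functional of $W_0$ requires inverting it. A short panel supports only a polynomial of bounded degree in place of the inverse.

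Our methods draw on functional estimation. Pairing polynomial approximation with moment-matching priors is due to Lepski et al. (1999) and Cai and Low (2011). The closest results are those of Kong and Valiant (2017), who estimate the $k$th spectral moment of a covariance matrix from order $N^{1-2/k}$ observations, and Kong and Valiant (2018), who replace an inverse covariance matrix by a polynomial. Our upper bounds use the same principle. Lu (2026) studies linear functionals of a dense regression vector when dimension and sample size are proportional. The exponents $1-2/k$ also occur in the Wishart approximations of Chételat and Wells (2019). Randomly rotated ensembles with matched moments give lower bounds for spectrum estimation in Musco et al. (2026) and Fanizza et al. (2026).

The present problem has two further difficulties. The target depends on how the true matrix is aligned with the specified ones, and every diagonal entry of the true matrix must be exactly zero. An unrestricted random rotation destroys both properties. We construct priors that keep them, and that lose nothing in the constant when the specified matrices are local.

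Section 2 defines the target and the estimators, and Section 3 states the results. Section 4 discusses their use, and Section 5 gives two examples. The theorems are proved in the Appendix.

## 2 Methodology

We write $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_*$ for the spectral, Frobenius and nuclear norms, and $\langle A,B\rangle=\operatorname{tr}(A^\top B)$. For a matrix, $\|\cdot\|_1$ and $\|\cdot\|_\infty$ are the largest absolute column and row sums.

### 2.1 The model

We observe $(x_t,y_t)\in\mathbb R^N\times\mathbb R^N$ for $t=1,\dots,T$, where

$$y_t=\mu+W_0y_t+\sum_{j=1}^p(W_j+\phi_jI)y_{t-j}+\beta x_t+\epsilon_t. \tag{2.1}$$

This is the model of Lam and Qian with pure dynamic effects $\phi_j$ and one exogenous covariate, which serves as its own instrument. We do not assume that the $W_j$ lie in the span of the specified matrices $W_{01},\dots,W_{0M}$. The best combination at lag $j$ has coefficients

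$$\delta_j^*=\operatorname*{argmin}_{\delta\in\mathbb R^M}\Big\|W_j-\sum_{i=1}^M\delta_iW_{0i}\Big\|_F .$$

Let $G=(\langle W_{0i},W_{0l}\rangle)_{i,l\le M}$. Using $\delta$ in place of $\delta_j^*$ increases the squared distance by $(\delta-\delta_j^*)^\top G(\delta-\delta_j^*)$. Approaching the best attainable fit to $W_j$ is therefore the same task as estimating $\delta_j^*$.

Fix a unit vector $\alpha\in\mathbb R^M$, for example a coordinate vector. Our targets are

$$\psi_j=\alpha^\top\delta_j^*=N^{-1}\langle A,W_j\rangle,\qquad A=N\sum_{i=1}^M(G^{-1}\alpha)_iW_{0i}.$$

Define

$$h_N=\max\{N^{-1}\langle A,O\rangle:\ \|O\|\le1,\ \operatorname{diag}O=0\}. \tag{2.2}$$

As $W_0$ ranges over matrices with zero diagonal and $\|W_0\|\le\rho$, the target $\psi_0$ ranges over $[-\rho h_N,\rho h_N]$. Thus $\rho h_N$ is the minimax error without data.

### 2.2 Iterated estimation with a known slope

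Fix an integer $k\ge2$ and put $T_0=\lfloor T/(2k)\rfloor$. Form the batches $\mathcal T_l=\{(2l-1)T_0+1,\dots,2lT_0\}$ for $l=1,\dots,k$, and the matrices

$$\widehat F_{j,l}=\frac1{T_0}\sum_{t\in\mathcal T_l}(y_t-y_{t-j-1})x_{t-j}^\top,\qquad j=0,\dots,p .$$

Differencing removes $\mu$. Starting from $\widehat W^{(0)}=0$, compute

$$\widehat W^{(l)}=\widehat W^{(l-1)}+(1-\rho^2)\big\{\beta^{-1}(I-\widehat W^{(l-1)})\widehat F_{0,l}-I\big\},\qquad l=1,\dots,k. \tag{2.3}$$

This is Richardson's iteration for the $N^2$ moment equations. The specified matrices are used only after the last step. Put

$$\varepsilon_N^2=(NT)^{-1}(1+N/T)^{k-1},$$

and let $D$ minimize $\|A+D\|_*$ over diagonal matrices with $\|D\|\le\varepsilon_N^{-1/2}$. The estimator is

$$\widehat\psi_0=N^{-1}\langle A+D,\widehat W^{(k)}\rangle, \tag{2.4}$$

truncated to $[-\rho h_N,\rho h_N]$. Adding $D$ leaves the target unchanged, because $W_0$ has zero diagonal. Its purpose is to reduce the bias.

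### 2.3 Unknown slope and time-lagged effects

Let $\widehat F_l(z)=\sum_{j=0}^p\widehat F_{j,l}z^j$. For a step size $\gamma>0$, let $\widehat S_{\gamma,j}$ be the coefficient of $z^j$ in

$$\gamma\sum_{m=0}^k\prod_{l=1}^m\{I-\gamma\widehat F_l(z)\}.$$

Given known bounds $0<\beta_-\le\beta\le\beta_+$, define $1/\widehat\beta(\gamma)$ by truncating $N^{-1}\operatorname{tr}\widehat S_{\gamma,0}$ to $[1/\beta_+,1/\beta_-]$. Set $\gamma_1=(1-\rho^2)/\beta_+$ and $\gamma_2=(1-\rho^2)/\widehat\beta(\gamma_1)$. The estimator is

$$\widetilde\psi_j=-\widehat\beta(\gamma_2)\,N^{-1}\langle A,\widehat S_{\gamma_2,j}\rangle, \tag{2.5}$$

truncated to $[-h_N,h_N]$.

## 3 Theoretical Properties

All limits are taken as $N\to\infty$, with $T$ depending on $N$. The integers $p\ge0$, $M$ and $k$, and the constants in the assumptions, are fixed.

### 3.1 Main assumptions

**M1.** Each $W_j$ has zero diagonal. For constants $\rho,\lambda>0$ with $\rho+\lambda<1$,
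$$\|W_0\|\le\rho,\qquad \sum_{j=1}^p(\|W_j\|+|\phi_j|)\le\lambda .$$
The slope lies in $[\beta_-,\beta_+]$, the vector $\mu$ is arbitrary, and $y_t$ is the stationary solution of (2.1).

**M2.** The vectors $x_t$ are i.i.d. Their entries are independent, with mean zero, variance one and fourth moments at most a constant $\kappa\ge3$. The errors are i.i.d. over time and independent of $\{x_t\}$, with mean zero and $\|\operatorname{var}(\epsilon_t)\|\le\sigma^2$, where $\sigma>0$.

**M3.** Each $W_{0i}$ has zero diagonal and satisfies $\|W_{0i}\|_1,\|W_{0i}\|_\infty\le C_0$. The smallest eigenvalue of $G$ is at least $c_0N$, where $c_0>0$.

**M4.** (Locality) For every $\eta>0$ there is an integer $q$ with the following property. For all large $N$, the units can be partitioned into clusters of size at most $q$ so that the entries of each $W_{0i}$ joining different clusters have sum of squares at most $\eta N$.

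Assumption M1 imposes no sparsity, symmetry or sign restriction. Assumption M3 excludes specified matrices that spread each row evenly over a growing number of units.

Assumption M4 is needed only for the exact constant, and it does not restrict the true network. It holds for groups of bounded size. It also holds for units in the plane with mutual distances $d_{ab}\ge1$ and weights bounded by a multiple of $d_{ab}^{-r}$, $r>2$. To see this, partition the plane by a randomly shifted square grid of side $L$. The grid separates $a$ from $b$ with probability at most $\min(1,2d_{ab}/L)$, so the expected sum of squares across clusters is $O(N/L)$.

### 3.2 Identification of the best combination

Put

$$S(z)=\sum_{j=0}^pS_jz^j=\beta^{-1}\Big\{I-W_0-\sum_{j=1}^p(W_j+\phi_jI)z^j\Big\}.$$

By M1, $F(z)=S(z)^{-1}=\sum_{a\ge0}F_az^a$ is uniformly bounded on a fixed disc of radius greater than one. Hence $\|F_a\|\le C\vartheta^a$ for a fixed $\vartheta<1$, and

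$$y_t=\mathbb Ey_t+\sum_{a\ge0}F_a(x_{t-a}+\epsilon_{t-a}/\beta). \tag{3.1}$$

It follows that $F_a=\operatorname{cov}(y_t,x_{t-a})$. These covariances determine $S(z)$, then $\beta=N/\operatorname{tr}S_0$, and then every $W_j$. So $\delta_j^*$ is identified, and the lower bounds below reflect only the length of the panel.

### 3.3 Main results

Let $\mathcal R_j=\inf_{\widehat\psi}\sup\mathbb E|\widehat\psi-\psi_j|$, where the infimum is over all estimators and the supremum is over all models satisfying M1 and M2. Let $\mathcal R_j^\beta\le\mathcal R_j$ be the same risk with $\beta$ fixed and known. Let $h_{N,q}$ be the maximum in (2.2) when $O$ must also be block diagonal, after some reordering of the units, with blocks of size at most $q$.

**Theorem 1.** *Assume M1–M3. Let $k\ge2$ and $T/\max(\log N,N^{1-2/k})\to\infty$. Then, uniformly over the models,*

$$\mathbb E|\widehat\psi_0-\psi_0|\le\rho^{k+1}h_N+o(1),$$

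$$\mathbb E|\widetilde\psi_j-\psi_j|\le Ck^j\rho^{k+1}+o(1),\qquad j=0,\dots,p.$$

*The first estimator uses the true $\beta$ and the second does not. The constant $C$ does not depend on $k$.*

**Theorem 2.** *Assume M1–M3. Let $k\ge2$ and $T=o(N^{1-2/(k+1)})$. For every fixed $q$,*

$$\mathcal R_0^\beta\ge\rho^{k+1}h_{N,q}-o(1),\qquad \mathcal R_j^\beta\ge\frac{\lambda}{1+\rho}\,\rho^{k+1}h_{N,q}-o(1)\quad(1\le j\le p).$$

*These bounds hold even if it is known that $\mu=0$, $x_t\sim\mathcal N(0,I)$ and $\epsilon_t\sim\mathcal N(0,\sigma^2I)$.*

Theorem 2 therefore applies to every larger model, including models with endogenous covariates or serially dependent errors. Combining the two theorems gives our main result.

**Theorem 3.** (Exact minimax risk) *Assume M1–M3. Let $k\ge2$, and suppose that*

$$\frac{T}{\max(\log N,N^{1-2/k})}\to\infty,\qquad \frac{T}{N^{1-2/(k+1)}}\to0 .$$

*(i) If M4 holds, then $\mathcal R_0^\beta/(\rho h_N)\to\rho^k$, and the estimator (2.4) attains this limit.*

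*(ii) Whether or not M4 holds, there are constants $c,C>0$, not depending on $k$, such that*

$$c\rho^{k+1}\le\liminf\mathcal R_j\le\limsup\mathcal R_j\le Ck^j\rho^{k+1},\qquad j=0,\dots,p .$$

In part (i), the proportion of the initial uncertainty that remains is $\rho^k$. It does not depend on the specified matrices, the contrast $\alpha$, the number of lags or the noise level.

**Theorem 4.** *Assume M1–M3. For each $j=0,\dots,p$, we have $\mathcal R_j\to0$ if and only if $\liminf\log T/\log N\ge1$.*

## 4 Practical Implementation

### 4.1 Choice of the number of steps

If $T=N^\tau$ with $0<\tau<1$, the theory selects the largest integer $k<2/(1-\tau)$. Each further step multiplies the bias bound by $\rho$ and the variance bound by a quantity of order $N/T$. The matrix $D$ solves a convex program that does not involve the data.

The results are asymptotic for fixed $k$. At a transition point $T\asymp N^{1-2/k}$ with $k\ge3$, and under M4, they place the limiting risk with known slope between $\rho^{k+1}h_N$ and $\rho^kh_N$. They do not determine its value there.

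### 4.2 Bounded row sums

The matrices used to prove Theorem 2 are dense and have entries of both signs. The customary bound on the row sums of the *true* matrix changes the answer, as the following argument in the style of Candès and Tao (2007) shows.

Take $p=0$, Gaussian data, known $\beta$ and $T/\log N\to\infty$, and add the restriction $\|W_0\|_\infty\le1$. Let $\Pi=(I-W_0)^{-1}$, and let $\widehat\Pi$ be $\beta^{-1}$ times the sample covariance of $y_t$ and $x_t$. By Bernstein's inequality, the largest entrywise error $e$ of $\widehat\Pi$ is $O_P\{(\log N/T)^{1/2}\}$.

Let $\widehat W$ minimize the largest absolute entry of $(I-W)\widehat\Pi-I$ subject to $\|W\|_\infty\le1$. The criterion is at most $2e$ at $W_0$, so every entry of $(\widehat W-W_0)\Pi$ is at most $4e$ in absolute value. By Lemma 1(i) below, each row $\Delta^\top$ of $\widehat W-W_0$ satisfies

$$\|\Delta\|^2/(1+\rho)\le\Delta^\top\Pi\Delta\le8e .$$

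Hence $\|\widehat W-W_0\|_F^2/N\le16e$, and $\delta_0^*$ is consistently estimable. In this setting, the row-sum restriction lowers the required panel length from nearly $N$ to any $T\gg\log N$.

## 5 Examples

### 5.1 Group interaction

Split the units into groups of fixed size $g\ge2$, and let $M=1$ with $W_{01}=I_{N/g}\otimes(\mathbf 1\mathbf 1^\top-I_g)/(g-1)$. Then $A=(g-1)W_{01}$. Taking $O=W_{01}$ in (2.2) gives $h_N\ge1$, while $h_N\le\|A+I\|_*/N=1$. Theorem 3(i) now gives the table in Section 1.

For instance, let $\rho=0.8$. For every $\tau<0.8$, the limiting error is at least $0.8^{10}>0.1$.

### 5.2 Fitting the moments within the span

Take $p=0$ and hold $\beta$ at its true value. The population version of least squares on the $N^2$ moments then minimizes $\|(W_0-\sum_i\delta_iW_{0i})\Pi\|_F$. This weighted projection generally differs from $\delta_0^*$.

For example, let $L$ be the cyclic shift on a ring, and take $W_0=\rho(L+L^{-1})/2$ and $W_{01}=(L^2+L^{-2})/2$. Second neighbours have no direct link, so $\delta_0^*=0$. Fourier diagonalization shows that the weighted projection tends to

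$$\frac{\int_0^{2\pi}\rho\cos t\,\cos2t\,(1-\rho\cos t)^{-2}\,dt}{\int_0^{2\pi}\cos^22t\,(1-\rho\cos t)^{-2}\,dt}=\rho^2+O(\rho^4).$$

It reports paths of length two as direct links, however long the panel is. This is why (2.3) iterates over all matrices and projects only at the end.

## References

Ball, K. (1997). An elementary introduction to modern convex geometry. In *Flavors of Geometry*, pages 1–58. Cambridge University Press.

Boot, T. and Juodis, A. (2026). Testing for peer effects in short panels without identifying the network structure. arXiv:2610.31106.

Cai, T. T. and Low, M. G. (2011). Testing composite hypotheses, Hermite polynomials and optimal estimation of a nonsmooth functional. *Annals of Statistics*, 39:1012–1041.

Candès, E. and Tao, T. (2007). The Dantzig selector: statistical estimation when $p$ is much larger than $n$. *Annals of Statistics*, 35:2313–2351.

Case, A. C. (1991). Spatial patterns in household demand. *Econometrica*, 59:953–965.

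Chételat, D. and Wells, M. T. (2019). The middle-scale asymptotics of Wishart matrices. *Annals of Statistics*, 47:2639–2670.

Fanizza, M., O'Donnell, R., and Wadhwa, C. (2026). Spectrum estimation is almost as hard as tomography. arXiv:2607.29680.

Jones, W. B., Njåstad, O., and Thron, W. J. (1989). Moment theory, orthogonal polynomials, quadrature, and continued fractions associated with the unit circle. *Bulletin of the London Mathematical Society*, 21:113–152.

Kong, W. and Valiant, G. (2017). Spectrum estimation from samples. *Annals of Statistics*, 45:2218–2247.

Kong, W. and Valiant, G. (2018). Estimating learnability in the sublinear data regime. *Advances in Neural Information Processing Systems*, 31.

Lam, C. and Qian, C. (n.d.). Spatial lag model with time-lagged effects and spatial weight matrix estimation. Manuscript, London School of Economics.

Lam, C. and Souza, P. C. L. (2020). Estimation and selection of spatial weight matrix in a spatial lag model. *Journal of Business & Economic Statistics*, 38:693–710.

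Lepski, O., Nemirovski, A., and Spokoiny, V. (1999). On estimation of the $L_r$ norm of a regression function. *Probability Theory and Related Fields*, 113:221–253.

Li, Y., de Paula, Á., and Wang, W. (2026). Estimating network spillovers under dense measurement error. arXiv:2607.19625.

Lu, J. (2026). Optimal linear functional estimation for proportionally high-dimensional linear models. arXiv:2610.06875.

Musco, C., Musco, C., Shah, R., Urschel, J., and West, N. (2026). Spectral density estimation for normal matrices. arXiv:2605.31430.

Nelson, E. (1973). The free Markoff field. *Journal of Functional Analysis*, 12:211–227.

Seymour, P. D. and Zaslavsky, T. (1984). Averaging sets: a generalization of mean values and spherical designs. *Advances in Mathematics*, 52:213–240.

Zhang, X. and Yu, J. (2018). Spatial weights matrix selection and model averaging for spatial autoregressive models. *Journal of Econometrics*, 203:1–18.

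## 6 Appendix

### 6.1 Technical tools

We use three published results.

**T1.** (Seymour and Zaslavsky, 1984) Let $P$ be a probability measure of full support on the circle, and let $f$ be a continuous function from the circle to $\mathbb R^d$. For every sufficiently large $m$ there are points $v_1,\dots,v_m$ with $m^{-1}\sum_sf(v_s)=\int f\,dP$.

**T2.** (Gaussian hypercontractivity; Nelson, 1973) Let $g,g'$ be jointly Gaussian standard normal vectors with cross-covariance $\xi I$, where $|\xi|\le s\le1$. Then $|\mathbb Ef_1(g)f_2(g')|\le\|f_1\|_{L^{1+s}}\|f_2\|_{L^{1+s}}$, with norms taken under the standard normal law.

**T3.** (Ball, 1997) A coordinate $\xi$ of a uniform unit vector in $\mathbb R^n$ satisfies $P(|\xi|>s)\le2e^{-ns^2/2}$.

### 6.2 Proof of theorems

Constants $c,C$ may change from line to line. All $O_P$ and $o_P$ statements are uniform over M1 and M2.

**Lemma 1.** *Assume M1 and M3, and let $\Pi=(I-W_0)^{-1}$.*

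*(i) The matrix $R=I-(1-\rho^2)\Pi$ satisfies $\|R\|\le\rho$.*

*(ii) For every $K\ge1$ there is a diagonal $D$ with $\|D\|\le K$ and $\|A+D\|_*/N\le h_N+C/K$.*

*(iii) We have $c\le h_{N,2}\le h_N\le C$. Under M4, $\lim_{q\to\infty}\limsup_N(h_N-h_{N,q})=0$.*

*Proof.* (i) We have $R=(\rho^2I-W_0)\Pi$. The claim follows from the identity

$$\rho^2\|(I-W_0)z\|^2-\|(\rho^2I-W_0)z\|^2=(1-\rho^2)(\rho^2\|z\|^2-\|W_0z\|^2)\ge0 .$$

For the other parts, M3 gives $\|A\|,\|A\|_1,\|A\|_\infty\le C$ and $\|A\|_F^2=N^2\alpha^\top G^{-1}\alpha\ge cN$. In particular, $h_N\le C$.

(ii) The nuclear norm is dual to the spectral norm. The diagonal matrices form the orthogonal complement of the matrices with zero diagonal. Hence some diagonal $D_0$ satisfies $\|A+D_0\|_*=Nh_N$.

Since $A$ has zero diagonal, $\sum_a|D_{0,aa}|\le Nh_N$. Let $P$ project onto the coordinates with $|D_{0,aa}|\le K$, so that $\operatorname{rank}(I-P)\le CN/K$. For $D=PD_0P$,

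$$A+D=P(A+D_0)P+(A-PAP).$$

The first term has nuclear norm at most $Nh_N$. The second has bounded spectral norm and rank at most $2\operatorname{rank}(I-P)$.

(iii) Entries of $A$ with absolute value below $t_0$ contribute at most $t_0N\|A\|_\infty$ to $\|A\|_F^2$. So, for a small fixed $t_0$, at least $cN$ entries have absolute value at least $t_0$. They form a graph of bounded degree, which has a matching with at least $cN$ edges. Set $O_{ab}=\operatorname{sign}A_{ab}$ for matched pairs and $O_{ab}=0$ otherwise. This gives $h_{N,2}\ge c$.

Under M4, take an optimal $O$ in (2.2) and delete its entries between clusters. The result is still a contraction. By the Cauchy–Schwarz inequality, $N^{-1}\langle A,O\rangle$ changes by at most $C\eta^{1/2}$. □

**Lemma 2.** *Assume M1, M2 and $T/\log N\to\infty$. Let $l_1,\dots,l_m\le k$ be distinct, let $j_1,\dots,j_m\le p$, and let $B$ be nonrandom with $\|B\|_F\le N^{1/2}$. Then*

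$$N^{-1}\langle B,\ \widehat F_{j_1,l_1}\cdots\widehat F_{j_m,l_m}-F_{j_1}\cdots F_{j_m}\rangle=O_P(\varepsilon_N).$$

*Proof.* For a random $N\times N$ matrix $X$, put $\nu(X)=\sup_{\|B\|_F=1}\operatorname{var}\langle B,X\rangle$. For independent $X$ and $Y$,

$$\nu(XY)\le\nu(X)\|\mathbb EY\|^2+\nu(Y)\|\mathbb EX\|^2+N\nu(X)\nu(Y). \tag{6.1}$$

To verify this, let $\bar X,\bar Y$ be the centred matrices. The terms $\bar X\,\mathbb EY$, $(\mathbb EX)\bar Y$ and $\bar X\bar Y$ are uncorrelated, and the first two give the first two bounds. For the third, condition on $X$. Writing $e_a$ for the coordinate vectors,

$$\operatorname{var}\langle B,\bar X\bar Y\rangle\le\nu(Y)\,\mathbb E\|\bar X^\top B\|_F^2=\nu(Y)\sum_{a,b}\operatorname{var}\langle Be_be_a^\top,X\rangle\le N\nu(X)\nu(Y)\|B\|_F^2 .$$

Now put $\tilde x_t=x_t+\epsilon_t/\beta$. By (3.1), $y_t-y_{t-j-1}=\sum_{a\ge0}(F_a-F_{a-j-1})\tilde x_{t-a}$, where $F_a=0$ for $a<0$. Define $F^\circ_{j,l}$ like $\widehat F_{j,l}$, keeping only the terms with $a\le T_0$. These matrices are independent across batches and have mean $F_j$.

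For fixed $a$, the variables $\tilde x_{t-a}^\top(F_a-F_{a-j-1})^\top Bx_{t-j}$ are uncorrelated over $t$. If $a=j$, they are independent. If $a\ne j$, the latest date in a product of two of them enters linearly and has mean zero. By M2, each has variance at most $C\vartheta^{2a}\|B\|_F^2$. Minkowski's inequality therefore gives $\nu(F^\circ_{j,l})\le C/T_0$.

By induction in (6.1), the product of the truncated matrices has $\nu\le C_kT^{-1}(1+N/T)^{k-1}$. Chebyshev's inequality proves the claim for that product.

Finally, $\mathbb E\|\widehat F_{j,l}-F^\circ_{j,l}\|_F\le CN\vartheta^{T_0}$, and both matrices have Frobenius norm $O_P(N)$. Truncation thus changes the product by $O_P(N^k\vartheta^{T_0})=o_P\{(NT)^{-1/2}\}$. □

**Proof of Theorem 1.**

The condition on $T$ gives $\varepsilon_N\to0$. The matrix $\widehat W^{(k)}$ is a fixed linear combination of $I$ and products covered by Lemma 2.

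If every $\widehat F_{0,l}$ is replaced by $F_0=\beta\Pi$, recursion (2.3) becomes $W^{(l)}-W_0=(W^{(l-1)}-W_0)R$. Hence $W^{(k)}=W_0-W_0R^k$. Since $\|A+D\|_F\le CN^{1/2}\varepsilon_N^{-1/2}$ and $\langle D,W_0\rangle=0$, Lemmas 1 and 2 give

$$|\widehat\psi_0-\psi_0|\le N^{-1}\|A+D\|_*\,\|W_0R^k\|+O_P(\varepsilon_N^{1/2})\le\rho^{k+1}h_N+o_P(1).$$

The error is bounded, so the first claim follows.

For the second, $\widehat S_{\gamma,j}$ is a polynomial in $\gamma$ whose coefficients are covered by Lemma 2. That lemma therefore applies uniformly over $0<\gamma\le1/\beta_-$. The population counterpart $S_{\gamma,j}$ is the coefficient of $z^j$ in

$$\gamma\sum_{m=0}^k\{I-\gamma F(z)\}^m=S(z)-S(z)\{I-\gamma F(z)\}^{k+1}.$$

Put $r(\gamma)=\max(\rho,\|I-\gamma F_0\|)$. The coefficient of $z^j$ in the last term is a sum of at most $(k+2)^j$ products. In each, all but at most $j$ of the last $k+1$ factors equal $I-\gamma F_0$. Thus

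$$\|S_{\gamma,j}-S_j\|\le Ck^jr(\gamma)^{k+1}, \tag{6.2}$$

with $C$ independent of $k$.

Since $I-\gamma_1F_0=(1-\beta/\beta_+)I+(\beta/\beta_+)R$, we have $r(\gamma_1)\le r_1:=1-(1-\rho)\beta_-/\beta_+<1$. It follows that $|\widehat\beta(\gamma_1)-\beta|\le Cr_1^{k+1}+o_P(1)$, and so

$$r(\gamma_2)^{k+1}\le(\rho+Cr_1^{k+1})^{k+1}+o_P(1)\le C\rho^{k+1}+o_P(1).$$

The last step uses the boundedness of $(k+1)r_1^{k+1}$. Now apply (6.2) at $\gamma_2$, using $1/\beta=N^{-1}\operatorname{tr}S_0$ and $\psi_j=-\beta N^{-1}\langle A,S_j\rangle$. The error is again bounded, which proves the second claim. □

For the lower bound, consider the static Gaussian model with weight matrix $w$ and $\mu=0$. Writing $\Pi_w=(I-w)^{-1}$, the covariance matrix of $(x_t,y_t)$ is

$$\Sigma(w)=\begin{pmatrix}I&\beta\Pi_w^\top\\ \beta\Pi_w&(\beta^2+\sigma^2)\Pi_w\Pi_w^\top\end{pmatrix}.$$

It is positive definite because $\sigma>0$. The next lemma gives small networks whose diagonal blocks are prescribed exactly and whose covariance matrices have matching moments.

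**Lemma 3.** *Let $O$ be a real $q\times q$ matrix with $\|O\|\le1$, and let $0<\eta<1$. There are an integer $m$ and finitely supported laws $\pi_+,\pi_-$ on real matrices $w$ of order $2mq$ such that:*

*(a) $w/\rho$ is orthogonal;*

*(b) under $\pi_\pm$, each of the $2m$ diagonal $q\times q$ blocks of $w$ equals $\pm(1-\eta)\rho^{k+1}O$;*

*(c) every polynomial of degree at most $k$ in the entries of $\Sigma(w)$ has the same mean under $\pi_+$ and $\pi_-$.*

*Proof.* For $v$ on the complex unit circle, put

$$u(v)=\frac{v-\rho}{1-\rho v},\qquad b(v)=v\{-u(v)\}^k .$$

Both have modulus one, and

$$(1-\rho^2)(1-\rho v)^{-1}=1+\rho u(v). \tag{6.3}$$

For $|\zeta|<1$, define

$$p_\zeta(v)=\frac{1-|\zeta|^2}{|1-\bar\zeta b(v)|^2}=1+\sum_{l\ge1}\big(\bar\zeta^{\,l}b^l+\zeta^l\bar b^{\,l}\big)>0 .$$

These are smoothed versions of Szegő quadrature measures (Jones et al., 1989). We verify the properties we need directly, integrating with respect to the uniform law on the circle.

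If $|i|\le k$ and $l\ge1$, then $u^ib^l$ extends analytically to the closed disc and vanishes at zero. Its integral is therefore zero, and by conjugation so is that of $u^i\bar b^{\,l}$. Also $\int vb^l=0$, while $\int\bar vb^l$ equals $\rho^k$ for $l=1$ and zero for $l>1$. Hence $p_\zeta$ is a probability density, and

$$\int u^ip_\zeta=\int u^i\quad(|i|\le k),\qquad \int v\,p_\zeta=\zeta\rho^k . \tag{6.4}$$

Write a real singular value decomposition as $O=L_1(\cos\Theta)L_2^\top$, with $\Theta$ diagonal. The unitary matrix $Q=L_1e^{\mathrm i\Theta}L_2^\top$ has real part $O$. Decompose it as $Q=\sum_{a=1}^q\zeta_aP_a$, where $|\zeta_a|=1$ and the $P_a$ are mutually orthogonal rank-one projections.

Take a large power of two $m$. By T1, for each $a$ and each sign there are $m$ points whose averages reproduce all the integrals in (6.4) with $\zeta=\pm(1-\eta)\zeta_a$. List them in uniformly random order as $v_{a,1},\dots,v_{a,m}$, independently over $a$.

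For a complex matrix $Z$, write

$$[Z]=\begin{pmatrix}\operatorname{Re}Z&-\operatorname{Im}Z\\ \operatorname{Im}Z&\operatorname{Re}Z\end{pmatrix}.$$

Let $H$ be an orthogonal $m\times m$ Hadamard matrix, with entries $\pm m^{-1/2}$. Define $\pi_\pm$ as the law of

$$w=(H\otimes I_{2q})\operatorname{diag}([\omega_1],\dots,[\omega_m])(H\otimes I_{2q})^\top,\qquad \omega_s=\rho\sum_av_{a,s}P_a .$$

Each $\omega_s/\rho$ is unitary, which gives (a). Every diagonal block of order $2q$ equals $m^{-1}\sum_s[\omega_s]=\pm(1-\eta)\rho^{k+1}[Q]$, which gives (b).

For (c), put $u_{a,s}=u(v_{a,s})$. Build an orthogonal matrix $U$ in the same way as $w$, with $\sum_au_{a,s}P_a$ in place of $\omega_s$. By (6.3),

$$\Pi_w=\frac{I+\rho U}{1-\rho^2},\qquad \Pi_w\Pi_w^\top=\frac{(1+\rho^2)I+\rho(U+U^\top)}{(1-\rho^2)^2}.$$

Thus the whole matrix $\Sigma(w)$ is affine in the $u_{a,s}$ and their conjugates, with coefficients that do not depend on the sign.

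It remains to match the means of the monomials $\prod_{a,s}u_{a,s}^{i_{a,s}}$ with $\sum|i_{a,s}|\le k$. These means factor over $a$. For fixed $a$, the mean over the random ordering is a normalized sum over distinct indices. By inclusion–exclusion, it is a fixed polynomial in the power sums $\sum_su_{a,s}^i$ with $|i|\le k$. By (6.4), these power sums are the same for both signs. □

**Lemma 4.** *Fix $0<\eta<1$, a positive definite $d\times d$ matrix $\Sigma_0$, and two finitely supported laws $\Lambda_\pm$ on positive definite $d\times d$ matrices whose moments agree up to order $k$. Put $n_0=\lceil\eta n\rceil$. Set $\Sigma_i=\Sigma_0$ for $i\le n_0$, and draw $\Sigma_i$ independently from $\Lambda_\pm$ for $n_0<i\le n$.*

*Given these matrices, let $Y$ be an $n\times dT$ matrix with independent rows of laws $\mathcal N(0,I_T\otimes\Sigma_i)$. Let $\Gamma$ be an independent Haar orthogonal matrix of order $n$, and let $P_\pm$ be the law of $\Gamma Y$. There are $c,C>0$, not depending on $n$ or $T$, such that*

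$$\operatorname{TV}(P_+,P_-)\le Cn\{(T/n)^{(k+1)/2}+e^{-cn}\}\qquad\text{whenever }T\le cn .$$

*Proof.* A linear change of coordinates makes $\Sigma_0=I$ and preserves the matching of moments. Following Lindeberg's method, replace $\Lambda_+$ by $\Lambda_-$ one row at a time. It suffices to bound the distance for one replacement by $C\{(T/n)^{(k+1)/2}+e^{-cn}\}$.

*Step 1: reduction to one row.* By Haar invariance, we may first apply an independent Haar rotation to the first $n_0$ rows together with the row being replaced. The remaining rows are independent of these and have the same law on both sides. It is therefore enough to compare the laws of this rotated matrix $Z$, which has $n'=n_0+1$ rows.

Let $\ell_\Sigma$ be the density of $\mathcal N(0,I_T\otimes\Sigma)$ relative to $\mathcal N(0,I_{dT})$. Put $\Delta=\Lambda_+-\Lambda_-$ and $f=\int\ell_\Sigma\,d\Delta(\Sigma)$. Twice the distance to be bounded is $\mathbb E_Z|\mathbb E_\theta f(Z^\top\theta)|$, where $Z$ now has independent standard normal entries and $\theta$ is a uniform unit vector in $\mathbb R^{n'}$.

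*Step 2: truncation.* Let $a\ge1$ bound $\|\Sigma-I\|$ on both supports, and put $s=1/(4a)$. Since $\Sigma\prec\{1+1/(2s)\}I$, Gaussian integration gives $\|\ell_\Sigma\|_{L^{1+2s}}\le e^{CT}$.

Put $\bar f(g)=f(g)\mathbf 1\{\|g\|^2\le s^2n'/4\}$. We have $\ell_\Sigma(g)\le e^{CT+\|g\|^2/2}$ and $P(\chi^2_{dT}>r)\le2^{dT/2}e^{-r/4}$. Together with Hölder's inequality, these give, for a fixed $c_1>0$,

$$\sup|\bar f|\le e^{CT+s^2n'/8},\qquad \|f-\bar f\|_{L^{1+s}}\le e^{CT-c_1n}. \tag{6.5}$$

Write $K_\xi(f_1,f_2)=\mathbb Ef_1(g)f_2(g')$, with $g,g'$ as in T2. Let $\xi$ be the inner product of two independent copies of $\theta$. By the Cauchy–Schwarz inequality,

$$\mathbb E_Z|\mathbb E_\theta f(Z^\top\theta)|\le\|f-\bar f\|_{L^1}+\{\mathbb E_\xi K_\xi(\bar f,\bar f)\}^{1/2}. \tag{6.6}$$

By T3 and (6.5), the event $|\xi|>s$ contributes at most $2e^{CT-s^2n'/4}$ to the last expectation. For $|\xi|\le s$, T2 and (6.5) give

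$$|K_\xi(\bar f,\bar f)-K_\xi(f,f)|\le2\|f\|_{L^{1+s}}\|f-\bar f\|_{L^{1+s}}\le e^{CT-c_1n}.$$

All these remainders are at most $Ce^{-2cn}$ if $T\le cn$ and $c$ is small enough.

*Step 3: cancellation.* Let $|\xi|\le s$, $B=\Sigma-I$ and $B'=\Sigma'-I$. We have $\mathbb E\{\ell_{I+B'}(g')\mid g\}=\ell_{I+\xi^2B'}(g)$. A Gaussian integral, which is finite by T2, then gives

$$K_\xi(f,f)=\iint\det(I-\xi^2BB')^{-T/2}\,d\Delta(\Sigma)\,d\Delta(\Sigma').$$

Expand

$$\det(I-zBB')^{-T/2}=\exp\Big\{\frac T2\sum_{l\ge1}\frac{z^l}{l}\operatorname{tr}(BB')^l\Big\}.$$

The coefficient of $z^i$ is a polynomial of degree $i$ in $B$, so it integrates to zero for $i\le k$. Since $|\operatorname{tr}(BB')^l|\le da^{2l}$, each coefficient is bounded in absolute value by the corresponding coefficient of $(1-a^2z)^{-dT/2}$. As $a^2\xi^2\le1/16$, Taylor's theorem for the latter function gives

$$|K_\xi(f,f)|\le C(T\xi^2)^{k+1}e^{CT\xi^2}.$$

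By T3, the right side has mean at most $C(T/n)^{k+1}$ if $T\le cn$ and $c$ is small enough. Substituting in (6.6) and summing over at most $n$ replacements proves the lemma. □

**Proof of Theorem 2.**

We first take $j=0$ and use the static Gaussian model. Fix $q$ and $0<\eta<1$.

*Step 1: finitely many types.* Choose a partition into clusters and a block diagonal matrix attaining $h_{N,q}$. For each size up to $q$, fix a finite $\eta$-net, in spectral norm, of the contractions with zero diagonal. Let $J$ be the total number of net points. Replace each block by a net point within distance $\eta$, and call this net point the type of the cluster.

Discard all types with fewer than $\eta N/(Jq)$ clusters, which removes at most $\eta N$ units. For each remaining type, take $m$ and $\pi_\pm$ from Lemma 3. Arrange its clusters into $n$ sets of $2m$ clusters each, discarding fewer than $2m$ leftovers. For every remaining type, $n$ is of order $N$.

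*Step 2: the priors.* For each type, set $w_i=0$ for $i\le n_0=\lceil\eta n\rceil$, and draw the remaining $w_i$ independently from $\pi_\pm$. On the units of that type, put

$$W=(\Gamma\otimes I)\operatorname{diag}(w_1,\dots,w_n)(\Gamma\otimes I)^\top,$$

where $\Gamma$ is Haar orthogonal of order $n$. Do this independently across types, and set all other entries of $W$ to zero. Finally let $W_0=EWE$, where $E$ is diagonal and assigns an independent uniform sign to each cluster.

By Lemma 3(a), $\|W_0\|\le\rho$. By Lemma 3(b), a cluster of type $O$ in the $a$th set has diagonal block

$$\pm(1-\eta)\rho^{k+1}\Big(\sum_{i>n_0}\Gamma_{ai}^2\Big)O .$$

Hence $W_0$ has exactly zero diagonal and satisfies M1.

The random signs make the blocks between clusters have mean zero, and $\mathbb E\sum_{i>n_0}\Gamma_{ai}^2=1-n_0/n$. Because $\|A\|\le C$, passing to the net and discarding clusters change $N^{-1}\langle A,\cdot\rangle$ by at most $C\eta+o(1)$. Therefore

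$$\tfrac12(\mathbb E_+\psi_0-\mathbb E_-\psi_0)\ge\rho^{k+1}(h_{N,q}-C\eta)-o(1), \tag{6.7}$$

where $C$ depends only on the constants in M3 and on $M$.

*Step 3: the data cannot distinguish the priors.* Before the signs are applied, arrange the observations of one type as a matrix with one row for each of its $n$ sets. The laws of $x_t$ and $\epsilon_t$ are rotation invariant. This matrix therefore has the law of $\Gamma Y$ in Lemma 4, with $\Sigma_0=\Sigma(0)$ and $\Sigma_i=\Sigma(w_i)$. Lemma 3(c) supplies the matching moments.

There are at most $J$ types, and they are independent. The discarded units have the same law under both priors. The signs act by the common random map $(x_t,y_t)\mapsto(Ex_t,Ey_t)$, which cannot increase total variation. The two laws of the whole sample thus satisfy

$$\operatorname{TV}\le C'\big\{(T/N^{1-2/(k+1)})^{(k+1)/2}+Ne^{-c'N}\big\}\to0,$$

where $c',C'$ may depend on $\eta$, $q$ and $k$, but not on $N$ or $T$.

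*Step 4: the risk.* Any estimator $\widehat\psi$ can be truncated to $[-\rho h_N,\rho h_N]$ without increasing its error. Then

$$\tfrac12\sum_\pm\mathbb E_\pm|\widehat\psi-\psi_0|\ge\tfrac12(\mathbb E_+\psi_0-\mathbb E_-\psi_0)-\tfrac12|\mathbb E_+\widehat\psi-\mathbb E_-\widehat\psi| .$$

The subtracted term is at most $\rho h_N\operatorname{TV}=o(1)$. Apply (6.7), let $N\to\infty$, and then let $\eta\downarrow0$. This proves the bound for $j=0$.

For $j\ge1$, put $\phi=\lambda/(1+\rho)$, $\phi_j=\phi$ and $W_j=-\phi W_0$, with all other lagged terms zero. Then M1 holds and $\psi_j=-\phi\psi_0$. Model (2.1) becomes

$$y_t=\phi y_{t-j}+y_t^\circ,\qquad y_t^\circ=(I-W_0)^{-1}(\beta x_t+\epsilon_t).$$

A stationary sample of length $T$ can be generated from $T+j$ static observations without knowing $W_0$. Set $y_t=(1-\phi^2)^{-1/2}y_t^\circ$ for $1-j\le t\le0$, and run the recursion. The bound for $j=0$, applied with $T+j$ periods, completes the proof. □

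**Proof of Theorem 3.**

Under M4, let $q\to\infty$ in Theorem 2 and use Lemma 1(iii). This gives $\mathcal R_0^\beta\ge\rho^{k+1}h_N-o(1)$, which matches Theorem 1. Since $h_N$ is bounded away from zero, part (i) follows.

Part (ii) follows from Theorem 1, from Theorem 2 with $q=2$, and from $h_{N,2}\ge c$. □

**Proof of Theorem 4.**

If $\liminf\log T/\log N\ge1$, Theorem 1 applies for every fixed $k$. Hence $\limsup\mathcal R_j\le Ck^j\rho^{k+1}$ for every $k$, and $\mathcal R_j\to0$.

Otherwise $T\le N^\tau$ along a subsequence, for some $\tau<1$. Choose $k\ge2$ with $1-2/(k+1)>\tau$. Theorem 2 with $q=2$ and Lemma 1(iii) then bound $\mathcal R_j$ away from zero along that subsequence. □
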